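# Minimax Regret up to a Constant Factor for Reinforcement Learning with Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) in which the learner sees its trajectory and one total reward per episode. For $S$ states, $A$ actions, horizon $H$ and $K$ episodes, Zhang, Chen, Lee, Du and Wang (2025) obtained regret $\tilde O(\sqrt{SAH^3K})$ for large $K$. We remove every logarithmic factor from this leading term. Our expected regret is $O(\sqrt{SAH^3K})+\tilde O(SAH^9)$, and a variant has leading term $O(\sqrt{SAH^3K\log(1/\delta)})$ with probability $1-\delta$. Both leading terms are optimal up to absolute constants. More generally, if the total reward has noise variance $\sigma^2$, the minimax expected regret for large $K$ is $\Theta(\sqrt{SAH^2(H+\sigma^2)K})$. The algorithm does not know the transitions and uses $O(SAH)$ amortized operations per episode.

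## 1. Introduction

Many sequential tasks are scored only when they end. RL with trajectory feedback (Efroni et al., 2021) models this situation: the visited states and actions are observed, but rewards are reported only through their sum. A basic question is how much regret this loss of information causes.

Zhang et al. (2025) showed that, for large $K$, it costs at most a polylogarithmic factor. Their exponential-time elimination algorithm has, with high probability, regret

$$\tilde O\Big(\sqrt{SAH^3K}+\sqrt{S^3A^2H^3}\,K^{3/8}+\sqrt{S^{11}A^3H^{19}}\,K^{1/4}+\sqrt{S^{17}A^3H^{27}}\Big).$$

Zamir et al. (2026) have since proved that the minimax expected regret of standard RL is $\Theta(\sqrt{SAH^3K})$ for large $K$, without logarithms. This leaves open whether trajectory feedback costs an unbounded factor. We show that it does not.

**Our contribution.** Our main result in the model of Zhang et al. (2025) is the following.

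**Theorem 1.1** (Special case of Theorem 5.4). *Let $\mathsf b=SAH^9\log^{14}(2SAHK)$. Under trajectory feedback with unknown transitions, Algorithm 1 satisfies, for every $K$,*

$$\mathbb E[\mathrm{Regret}(K)]=O\big(\sqrt{SAH^3K}+\mathsf b\big).$$

*For every $\delta\in(0,1)$, a variant satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)=O\big(\sqrt{SAH^3K\log(2/\delta)}+\mathsf b\log(2/\delta)\big).$$

Throughout, $O(\cdot)$ hides only absolute constants. Theorem 5.5 shows that both leading terms are unimprovable, even when every reward is observed. To our knowledge, these are the first bounds for this model that are tight up to constants.

**When trajectory feedback is harder.** Zhang et al. (2025) assume independent per-step rewards, so the noise in the total has variance $O(H)$. We need only a variance bound $\sigma^2$, and we prove matching upper and lower bounds of order $\sqrt{SAH^2(H+\sigma^2)K}$. The standard rate is therefore attainable exactly when $\sigma^2=O(H)$.

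**Computation and burn-in.** Algorithm 1 uses $O(SAH)$ amortized arithmetic operations per episode. Its leading term dominates once $K\ge SAH^{15}\log^{28}(2SAHK)$, compared with $K\ge\tilde\Omega(S^{20}A^4H^{32})$ for the earlier bound. Our threshold is linear in $SA$, but we make no claim of optimality below it.

## 2. Related Work

**RL with aggregate feedback.** Efroni et al. (2021) and Cassel et al. (2024) proved $\sqrt K$ bounds for stochastic rewards, with larger polynomial factors than Zhang et al. (2025). Adversarial losses were studied by Cohen et al. (2021), Lancewicki and Mansour (2025), and Levy et al. (2026). Ito et al. (2025) proved a logarithm-free bound for *known* transitions, which is $O(H^2\sqrt{SAK})$ in our notation.

Our reward estimator rests on an identity from this literature. Under a Markov policy, the mean total given $(s,a)$ minus the mean total given $s$ is the advantage of $(s,a)$ (Lancewicki and Mansour, 2025; Maiti et al., 2025; Ito et al., 2025).

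**Regret without logarithms.** Audibert and Bubeck (2009) removed the logarithm for bandits, using both the MOSS index and what is now called Tsallis regularization. Zamir et al. (2026) extended MOSS to MDPs with known rewards and obtained expected regret $O(\sqrt{SAH^3K}+S^2AH^3\log^2K)$. Their additive term is better than ours in $H$ and worse in $S$. Their method builds an index for each state-action pair, whereas under trajectory feedback individual rewards need not be identifiable.

**Tools from standard RL.** We adapt several known ideas:

- mirror descent over occupancy measures (Zimin and Neu, 2013) and the log-barrier (Foster et al., 2016);
- Frank–Wolfe methods for concave objectives in MDPs (Hazan et al., 2019; Cheung, 2019; Zahavy et al., 2021);
- stage-based Q-learning (Zhang et al., 2020) and truncation at rarely visited pairs (Brafman and Tennenholtz, 2002);
- pessimistic planning with sample sizes fixed in advance (Li et al., 2024);
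- running independent copies to raise confidence (Cutkosky et al., 2020).

## 3. Preliminaries

**Episodic RL with trajectory feedback.** We include the step number in the state, so there are $H$ layers of $S$ states and $d=SAH$ *pairs* $i=(s,a)$. The initial law $\mu$, the next-state laws $P_i$ and the mean rewards $R\in[0,1]^d$ are unknown. Functions on states vanish on the terminal layer $H+1$.

Let $\phi\in\{0,1\}^d$ indicate the pairs on a trajectory. A possibly randomized policy $\pi$ has occupancy measure $q^\pi=\mathbb E_\pi\phi$. These measures form a convex polytope $\mathcal Q$.

In each episode the learner observes the trajectory and a number $Y\in[0,H]$. Given the trajectory and the past, the law of $Y$ depends only on the trajectory, has mean $\langle\phi,R\rangle$, and has variance at most $\sigma^2$. The learner knows $K$ and $\sigma\in[0,H]$. A sum of independent $[0,1]$ rewards satisfies this assumption with $\sigma^2=H/4$. If $\pi^k$ is the policy in episode $k$, then

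$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{q\in\mathcal Q}\langle q,R\rangle-\langle q^{\pi^k},R\rangle\Big).$$

**Other notation.** In the algorithm and its analysis we divide $Y$ by $H$ and put $r=R/H$. Let $V^*$ and $q^*$ be the optimal value function and an optimal occupancy measure for $r$. Set $\Delta(q)=\langle q^*-q,r\rangle\in[0,1]$.

For a function $V$ on states, define $(\nabla V)_i=V(s)-P_iV$. Telescoping gives

$$\langle q,\nabla V\rangle=\langle\mu,V\rangle\qquad(q\in\mathcal Q).\tag{1}$$

We write $q(\mathcal U)=\sum_{i\in\mathcal U}q_i$ and $q_s=\sum_aq_{s,a}$. Scalar operations act on vectors coordinatewise.

## 4. Technical Overview

This section is informal. The algorithm is a batched mirror descent that maintains a price $\beta_i$ for each pair. A low price corresponds to frequent sampling.

**Reducing the noise.** We subtract a fitted linear prediction from $Y$ and estimate the advantages of the residual. We then subtract a fitted value function. This gives an unbiased estimate of a cost vector that represents $\Delta$ up to an additive constant. Its per-sample variances, summed along a trajectory, are $O(1+\sigma^2/H)$.

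**A regularizer with three regimes.** The variance can be spread very unevenly over the pairs. A log-barrier handles this without knowing the individual variances, but it is unstable in long batches and gives rare pairs very high prices. We therefore use it only in a middle range:

$$\Psi(z)=\sum_i\psi(z_i),\qquad\psi(0)=0,\qquad
\psi'(z)=\begin{cases}(dz)^{-1/2},&dz\le1,\\ (dz)^{-1},&1\le dz\le H,\\ (Hdz)^{-1/2},&dz\ge H.\end{cases}\tag{2}$$

Its conjugate is $\Psi^*(\beta)=\sup_{z\ge0}\{\Psi(z)-\langle z,\beta\rangle\}$, which is convex and nonnegative.

**Removing the last logarithm.** The range of $\Psi$ is of order $\log H$, and the usual analysis pays for that range. We instead compare with the maximizer of $\Psi-\lambda\Delta$. No near-optimal occupancy measure has a much larger value of $\Psi$ than this comparator. The regularization penalty can therefore be absorbed into the regret itself.

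**Dealing with unknown transitions.** We cannot project onto the unknown set $\mathcal Q$. Instead, we carry out Frank–Wolfe steps in the environment, using Q-learning, and turn the visit counts into a Markov policy. The costs passed to this procedure are nonnegative, so a multiplicative guarantee suffices. Union bounds then affect only the additive term of the regret.

## 5. Algorithm

Appendix A specifies the parameters. The main ones are a logarithmic factor $\iota$, the rate $\alpha=1/(H\iota^2)$, a count threshold $M$, the noise level $\nu=1+\sigma^2/H$, and slowly growing batch sizes $n_b$. A batch of size $n$ uses step size $\eta=\sqrt{\alpha n/(\nu d)}$. Appendix A also defines *negligible* events.

> **Algorithm 1.** Set $\ell_1=0$. For $b=1,2,\dots$, until $K$ episodes have been played:
> 1. $(\beta_b,N_b,\pi_b)\leftarrow\texttt{Project}(\ell_b,n_b)$.
> 2. $\hat g_b\leftarrow\texttt{Estimate}(\pi_b,N_b,n_b)$.
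> 3. $\ell_{b+1}\leftarrow\max\{0,\ (1-3\alpha)\beta_b+\eta_b\hat g_b\}$.

### 5.1. Projecting by Interaction

The first routine ignores $Y$. It calls the Q-learning routine `Planner` of Appendix C.

> **Algorithm 2: $\texttt{Project}(\ell,n)$.** Set $m=n/J$ and $N=0$.
>
> For each pass $j=1,\dots,J$, restart `Planner` with $\Lambda=14H\eta$ and play $m$ episodes. In episode $t$:
> 1. Set $z_t=(N+M)/(jm)$ and $x_t=\psi'(z_t)+13\eta\,\mathbb 1[N<M]$.
> 2. Play the policy that `Planner` chooses for the reward $x_t-\ell$.
> 3. Increment $N_i$ along the trajectory, up to and including the first pair whose count was below $M$. If there is no such pair, increment all $H$ counts.
>
> Return $\beta=\frac1n\sum_t\psi'(z_t)$, the counts $N$, and $\pi(a|s)=N_{s,a}/N_s$ (arbitrary if $N_s=0$).

Let $\bar q$ be the average occupancy measure of the $n$ policies played. Let $p=q^\pi$ and $\mathcal U=\{i:N_i<M\}$, and define $y$ by $\psi'(y)=\beta$. Put $\Xi=dH^6\iota^{11}$ and $\varepsilon=\alpha+\eta\Xi/n$.

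**Lemma 5.1.** *If $\ell\in[0,7\eta]^d$, the following hold outside a negligible event.*

*(a) For all $u\in\mathcal Q$,*

$$\langle u,\beta\rangle+13\eta\,u(\mathcal U)+\Psi^*(\beta)\le(1+\alpha)\langle u,\ell\rangle+\Psi(\bar q)-\langle\bar q,\ell\rangle+O(\varepsilon).$$

*(b) $\Psi^*(\beta)\le\Psi(\bar q)+O(\varepsilon)$ and $\langle y,\beta\rangle\le5$. For $i\notin\mathcal U$, $y_i\le16N_i/n$.*

*(c) $\Delta(p)\le2\Delta(\bar q)+8dM/n$ and $p(\mathcal U)\le4$. For $i\notin\mathcal U$, $N_i\le3np_i$.*

### 5.2. Estimating Costs from Trajectory Feedback

> **Algorithm 3: $\texttt{Estimate}(\pi,N,n)$.** All episodes use $\pi$.
> 1. Play $n$ episodes. Starting from $w_1=0$, let $w_{t+1}$ be the Euclidean projection of $w_t+(Y_t-\langle\phi_t,w_t\rangle)\phi_t/H$ onto $[0,1/H]^d$. Set $w=\frac1n\sum_{t\le n}w_t$.
> 2. Play $6n$ episodes and record $Z=Y-\langle\phi,w\rangle$. For $i=(s,a)\notin\mathcal U$, set $\hat r_i=w_i+\bar Z_i-\bar Z_i'$. Here $\bar Z_i$ averages $Z$ over the first $N_i$ episodes visiting $i$, and $\bar Z_i'$ averages it over the first $N_i$ episodes visiting $s$.
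> 3. Play $6n$ more episodes. For $i\notin\mathcal U$, let $\hat P_i$ be the empirical law of the first $N_i$ transitions from $i$ in these episodes.
> 4. Let $e_i=5\sqrt{\iota/N_i}$. Working backward, compute
> $$\hat V(s)=\mathrm{clip}_{[-1,2]}\max_{i=(s,a)\notin\mathcal U}\{\hat r_i+\hat P_i\hat V-e_i\},\qquad\max\emptyset=-\infty.$$
> 5. Return $\hat g_i=\hat V(s)-\hat r_i-\hat P_i\hat V$ for $i\notin\mathcal U$, and $\hat g_i=6$ for $i\in\mathcal U$. If step 2 or 3 had too few visits, return $\hat g=0$ instead.

We always have $\hat g\le6$, and $\beta\le\eta$ by (7). Hence every input $\ell_b$ satisfies the hypothesis of Lemma 5.1.

**Lemma 5.2.** *Condition on a history for which Lemma 5.1(c) holds. There are random $g\in[-6,6]^d$, $\xi\in[-12,12]^d$ and $c\in\mathbb R$, with $\xi=0$ on $\mathcal U$, such that:*

*(a) $\langle q,g\rangle=\Delta(q)-c$ for every $q\in\mathcal Q$.*

*(b) Outside a negligible event, $c\ge0$, $\hat g=6$ on $\mathcal U$, and every $i\notin\mathcal U$ satisfies $\hat g_i=g_i+\xi_i$, $|\xi_i|\le e_i$ and $\hat g_i\ge-e_i$.*

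*(c) $\mathbb E\xi=0$, $N_i\mathbb E\xi_i^2=O(1)$, and $\sum_ip_iN_i\mathbb E\xi_i^2=O(\nu)$.*

Together the two routines perform one step of mirror descent. Fix a nonrandom $u\in\mathcal Q$ and write

$$\Pi_b=\langle u,\beta_b\rangle+13\eta_bu(\mathcal U_b),\qquad\Phi_b=\Psi^*(\beta_b),\qquad\Delta_b=\Delta(\bar q_b).$$

**Lemma 5.3.** *There are polynomially bounded random variables $X_b$ with $\mathbb EX_b=O(\alpha)$ such that, outside a negligible event,*

$$\Pi_{b+1}+\Phi_{b+1}\le(1-\alpha)\Pi_b+\Phi_b-\eta_b\Delta_{b+1}+2\eta_b\Delta(u)+X_b+O(\varepsilon_{b+1}).$$

Lemmas 5.1–5.3 are proved in Appendix D.

### 5.3. The Final Regret Bound

**Theorem 5.4.** *Let $\mathsf b=SAH^9\log^{14}(2SAHK)$. In the model of Section 3, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(K)]=O\Big(\sqrt{SAH^2(H+\sigma^2)K}+\mathsf b\Big).$$

*For every $\delta\in(0,1)$, the variant in Appendix D.4 satisfies, with probability at least $1-\delta$,*

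$$\mathrm{Regret}(K)=O\Big(\sqrt{SAH^2(H+\sigma^2)K\log(2/\delta)}+\mathsf b\log(2/\delta)\Big).$$

*Proof.* We prove the expectation bound here and the second bound in Appendix D.4. Let $B$ be the last batch. Completing it can only increase the regret, so assume it is completed. By Lemma 5.1(c), outside a negligible event,

$$\mathrm{Regret}(K)/H\le27\sum_{b\le B}n_b\Delta_b+O(BdM).\tag{3}$$

**The comparator.** Let $\lambda=\eta_B/\alpha$ and let $u$ maximize $\Psi-\lambda\Delta$ over $\mathcal Q$. This point is nonrandom. For $q\in\mathcal Q$ and $\theta\in(0,1]$, compare $u$ with $\theta q+(1-\theta)q^*$. Monotonicity of $\Psi$ and Lemma B.2(c) give

$$\Psi(q)-2\log(1/\theta)-\theta\lambda\Delta(q)\le\Psi(u)-\lambda\Delta(u).\tag{4}$$

Taking $q=u$ and $\theta=1/2$ shows that $\lambda\Delta(u)\le3$. Hence $\eta_b\Delta(u)\le3\alpha$. Taking $q=\bar q_b$ and $\theta=\eta_b/(4\eta_B)$, and using Lemma 5.1(b), gives

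$$\alpha\big(\Phi_b-\Psi(u)\big)\le\tfrac14\eta_b\Delta_b+2\alpha\log(4\eta_B/\eta_b)+O(\varepsilon_b).\tag{5}$$

**The potential.** Let $\mathcal L_b=\Pi_b+\Phi_b-\Psi(u)$. It is nonnegative by the definition of $\Psi^*$. Lemma 5.1(a) with $\ell=0$ and Lemma B.2(c) give $\mathcal L_1=O(\iota+\eta_1\Xi/n_1)$. Lemma 5.3 and (5) give

$$\mathcal L_{b+1}+\eta_b\Delta_{b+1}\le(1-\alpha)\mathcal L_b+\tfrac14\eta_b\Delta_b+X_b+O\Big(\alpha\log\frac{4\eta_B}{\eta_b}+\frac{\eta_b\Xi}{n_b}\Big).\tag{6}$$

**Summing over batches.** Multiply (6) by $\omega_{b+1}=(1-\alpha)^{-b}$ and sum over $b<B$. The potentials telescope. The weight $\omega_{b+1}\eta_b$ is within a factor $1.1$ of both $\eta_1\omega_b^2$ and $\eta_1\omega_{b+1}^2$. The terms $\frac14\eta_b\Delta_b$ are therefore absorbed by the left side, apart from $O(\eta_1)$ for $b=1$. Moreover,

$$\sum_{b<B}\alpha\omega_{b+1}\log\frac{4\eta_B}{\eta_b}\le O(\omega_B)\sum_{k\ge0}\alpha(1-\alpha)^k(1+\alpha k)=O(\omega_B).$$

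Likewise $\sum_b\omega_{b+1}\mathbb EX_b=O(\omega_B)$. Taking expectations,

$$\eta_1\sum_{b\le B}\omega_b^2\,\mathbb E\Delta_b=O\big(\eta_1+\iota+\omega_B+B\eta_1\Xi/n_1\big).$$

Multiply by $n_1/\eta_1=\sqrt{\nu dn_1/\alpha}\le n_1$. By (7), (8) and $\iota n_1\le\Xi$,

$$\sum_{b\le B}n_b\mathbb E\Delta_b=O\big(\sqrt{\nu dK}+B\Xi\big)=O\big(\sqrt{\nu dK}+dH^7\iota^{14}\big).$$

Substituting into (3) proves the claim. ∎

**Theorem 5.5.** *Let $S\ge8$, $A\ge2$ and $H\ge6\log_2S$. There is an absolute constant $c_0>0$ such that the following hold for every algorithm.*

*(a) If $\delta\le1/8$ and $K\ge SAH\log(1/\delta)$, then on some MDP with known deterministic rewards, $\mathrm{Regret}(K)\ge c_0\sqrt{SAH^3K\log(1/\delta)}$ with probability greater than $\delta$.*

*(b) If $K\ge SAH^2$, then on some instance of the model in Section 3, $\mathbb E[\mathrm{Regret}(K)]\ge c_0\sqrt{SAH^2(H+\sigma^2)K}$.*

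The proof adapts known constructions and appears in Appendix D.5.

## 6. Conclusion

We determined the minimax regret of tabular RL with trajectory feedback up to an absolute constant, for large $K$. With independent per-step rewards, observing only the total costs at most a constant factor, both in expectation and with high probability. The additive term $\tilde O(SAH^9)$ comes from the projection routine, and we have not optimized it. Whether the same rates hold for all $K\ge SAH$ remains open.

## A. Parameter Settings

Let $C_0$ be a sufficiently large absolute constant. Set

$$\iota=\lceil C_0\log(2dK)\rceil,\quad\alpha=\frac1{H\iota^2},\quad J=H\iota^3,\quad M=H^2\iota^3,\quad\kappa=\frac1J,\quad\gamma=\frac1M,$$

$$\omega_b=(1-\alpha)^{1-b},\qquad n_b=J\lceil dM\omega_b^2\rceil,\qquad\eta_b=\sqrt{\alpha n_b/(\nu d)}.$$

In bounds written in terms of $\iota$, the hidden constants do not depend on $C_0$. Note that $H\gamma=\kappa=\alpha/\iota$ and $\Xi=JdH\iota^2M^2$. Since $\nu\le2H\le\alpha M$,

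$$n_1\omega_b^2\le n_b\le1.01\,n_1\omega_b^2,\qquad n_b\ge HdM,\qquad1\le\sqrt{n_b/(dM)}\le\eta_b.\tag{7}$$

In particular, $\psi'(z_t)\le\eta$ in Algorithm 2.

The last batch $B$ is the least index with $14\sum_{b\le B}n_b\ge K$. Summing the geometric series over $b<B$ gives

$$n_1\omega_B^2\le n_1+3\alpha K,\qquad B=O(\iota/\alpha),\qquad\log n_B=O(\iota).\tag{8}$$

An event is *negligible* if its probability is at most $e^{-\iota}$ times a fixed polynomial in $d,K,\iota$. All random quantities in the proof are bounded by such polynomials. For large $C_0$, a negligible event therefore changes their expectations by at most $1$.

## B. Technical Lemmas

**Lemma B.1** (A standard form of Freedman's inequality). *Let $X_1,\dots,X_n$ be adapted with $|X_t|\le\Lambda$, and let $\mathbb E_t$ condition on the past. For $\theta\in(0,1]$, with probability at least $1-2e^{-\iota}$,*

$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\theta\sum_t\mathbb E_t|X_t|+\Lambda\iota/\theta.$$

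*Proof.* For $v=\pm\theta X_t/\Lambda$, the bound $e^v\le1+v+v^2$ gives $\mathbb E_te^v\le\exp(\mathbb E_tv+\theta^2\mathbb E_t|X_t|/\Lambda)$. Apply Markov's inequality to the two resulting supermartingales. ∎

Define $T(z)=\langle z,\psi'(z)\rangle$, with $0\cdot\psi'(0)=0$, and $\Gamma(z)=\Psi(z)-T(z)$. For $z>0$, concavity gives $\Gamma(z)=\Psi^*(\psi'(z))$.

**Lemma B.2.** *The regularizer has the following properties.*

*(a) For scalar $z>0$, we have $(Hdz)^{-1/2}\le\psi'(z)\le(dz)^{-1/2}$, $\psi'(z)\ge1/(1+dz)$, and $\psi'(4z)\le\psi'(z)/2$.*

*(b) $T$ and $\Gamma$ are nonnegative and coordinatewise nondecreasing, and $T(z)\le1+\sqrt{\|z\|_1/H}$.*

*(c) For $\theta\ge0$, $\Psi((1+\theta)z)\le\Psi(z)+\theta T(z)$. For $q\in\mathcal Q$ and $\theta\in(0,1]$, $\Psi(\theta q)\ge\Psi(q)-2\log(1/\theta)$. If $\|z\|_1\le2H$, then $\Psi(z)\le3+\log H$.*

*(d) If $\beta=\psi'(y)$ and $|\zeta|\le\beta/2$, then $\Psi^*(\beta+\zeta)\le\Psi^*(\beta)-\langle y,\zeta\rangle+8\sum_iy_i\zeta_i^2/\beta_i$.*

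*Proof.* Part (a) and the first claims of (b) follow from (2). The bound on $T$ follows from $z\psi'(z)\le1/d+\sqrt{z/(Hd)}$ and Cauchy–Schwarz.

In (c), the first claim is concavity. The second follows from $\Psi(q)-\Psi(\theta q)=\int_\theta^1T(vq)\,\mathrm dv/v$ and $T(vq)\le2$. The third follows from $\Psi(z)\le d\,\psi(2H/d)=2\sqrt2+\log H$.

For (d), work in one coordinate and let $f$ be the inverse of $\psi'$. The conjugate has derivative $-f$. The function $f$ is continuous and is piecewise a power with exponent $-1$ or $-2$. On $[\beta/2,3\beta/2]$ we thus have $f\le4y$ and, almost everywhere, $|f'(v)|\le2f(v)/v\le16y/\beta$. Integrate twice. ∎

**Lemma B.3.** *If $|V|\le3$ and $q\in\mathcal Q$, then $\sum_iq_i\mathrm{Var}_{P_i}(V)\le18+12\langle q,(\nabla V)_-\rangle$.*

*Proof.* By (1) applied to $V^2$, the left side is at most $\sum_iq_i(V(s)^2-(P_iV)^2)\le6\langle q,|\nabla V|\rangle$. By (1) again, $\langle q,|\nabla V|\rangle=\langle\mu,V\rangle+2\langle q,(\nabla V)_-\rangle$. ∎

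## C. The `Planner` Algorithm and Analysis

The planner receives a fixed $\ell\in[0,\Lambda/H]^d$. Before episode $t$ it receives $x_t\in[0,\Lambda/H]^d$, which may depend on the past, with $x_1\ge x_2\ge\cdots$. Each pass of Algorithm 2 meets these conditions.

> **Algorithm 4: `Planner`.** Initialize $W_i=(H-h)\Lambda/H$ for each pair $i$ in layer $h$. Divide the visits to each pair into stages of lengths $l_1=M$ and $l_{k+1}=\lfloor(1+\gamma)l_k\rfloor$. In episode $t$:
> 1. Set $V_t(s)=\max_{i=(s,a)}\{x_{t,i}-\ell_i+W_i\}$ and play the greedy policy.
> 2. For each observed transition $i\to s'$, record $X=V_t(s')$ for $i$.
> 3. For each pair $i$ that has just completed its stage $k$, update
> $$W_i\leftarrow\min\Big\{W_i,\ \frac1{l_k}\Big(\sum_{\text{stage }k}(X+2\gamma|X|)+\frac{2\Lambda\iota}\gamma\Big)\Big\}.$$

**Lemma C.1.** *Run the planner for $m\le n_B$ episodes, with trajectories $\phi_t$ and occupancy measures $q_t$. Outside a negligible event, for all $u\in\mathcal Q$,*

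$$\sum_t\langle u,x_t-\ell\rangle\le(1+O(\kappa))\sum_t\langle\phi_t,x_t\rangle-(1-O(\kappa))\sum_t\langle q_t,\ell\rangle+O(d\Lambda\iota^2M^2).$$

*Proof.* The functions $V_t$ are nonincreasing in $t$. Backward induction gives $|V_t|\le(H-h+1)\Lambda/H$ on layer $h$. Since $l_{k+1}\ge(1+\gamma/2)l_k$, each pair has $O(\iota/\gamma)$ stages. All applications of Lemma B.1 below hold simultaneously outside a negligible event.

**Optimism.** Fix a pair and a stage. Apply Lemma B.1 to $X$ with $\theta=\gamma$, and to $|X|$ with $\theta=1/2$. This gives

$$\sum_{\text{stage}}P_iV_t\le\sum_{\text{stage}}(X+2\gamma|X|)+2\Lambda\iota/\gamma.$$

Because $V_t$ is nonincreasing, $W_i\ge P_iV_t$ in every episode. Thus $\nabla V_t\ge x_t-\ell$, and (1) yields

$$\langle u,x_t-\ell\rangle\le\langle\mu,V_t\rangle.\tag{9}$$

**A nonnegative recursion.** Let $F(s)\in[0,\Lambda]$ be the minimum expected cost-to-go for $\ell$. Put $\ell^\circ=\ell-\nabla F\in[0,\Lambda]^d$ and $D_t=V_t+F$. Since $\nabla V_t\ge-\ell$, backward induction gives $D_t\ge0$.

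Each recorded value satisfies $X+2\gamma|X|\le(1+2\gamma)D_t(s')-(1-2\gamma)F(s')$. Lemma B.1 also gives $\sum_{\text{stage }k}F(s')\ge(1-\gamma)l_kP_iF-\Lambda\iota/\gamma$. Therefore, throughout stage $k+1$,

$$W_i+P_iF\le\frac{1+2\gamma}{l_k}\sum_{\text{stage }k}D_t(s')+3\gamma P_iF+\frac{3\Lambda\iota}{\gamma l_k}.$$

In stage $1$ the left side is at most $2\Lambda$.

At a visited pair, $D_t(s)=x_{t,i}-\ell^\circ_i+W_i+P_iF$. Let $s_h^t$ and $i_h^t$ be the state and pair visited in layer $h$, and let $\mathcal D_h=\sum_tD_t(s_h^t)$. Summing over visits, and using $l_{k+1}\le(1+\gamma)l_k$ and $D_t\ge0$, gives

$$\mathcal D_h\le(1+4\gamma)\mathcal D_{h+1}+\sum_t(x_t-\ell^\circ+3\gamma PF)_{i_h^t}+O(SA\Lambda\iota^2M^2).$$

Unrolling this recursion introduces factors in $[1,e^{4\kappa}]$. Since $\ell^\circ\ge0$,

$$\mathcal D_1\le e^{4\kappa}\sum_t\langle\phi_t,x_t+3\gamma PF\rangle-\sum_t\langle\phi_t,\ell^\circ\rangle+O(d\Lambda\iota^2M^2).\tag{10}$$

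**Passing to occupancy measures.** Three more applications of Lemma B.1 give

$$\mathcal D_1\ge(1-\kappa)\sum_t\langle\mu,D_t\rangle-2\Lambda\iota/\kappa,$$

$$\sum_t\langle\phi_t,\ell^\circ\rangle\ge(1-\kappa)\sum_t\langle q_t,\ell^\circ\rangle-H\Lambda\iota/\kappa,$$

$$\sum_t\langle\phi_t,PF\rangle\le2\sum_t\langle q_t,PF\rangle+H\Lambda\iota.$$

Minimality of $F$ gives $\langle q_t,PF\rangle\le H\langle q_t,\ell\rangle$. By (1), $\langle\mu,D_t\rangle+\langle q_t,\ell^\circ\rangle=\langle\mu,V_t\rangle+\langle q_t,\ell\rangle$. Substitute these facts into (10), divide by $1-\kappa$, and apply (9). ∎

## D. Remaining Proofs

### D.1. Proof of Lemma 5.1

Let $\phi_t^\circ$ be the increment of $N$ in episode $t$, and put $I=\frac1n\sum_t\langle\phi_t^\circ,\psi'(z_t)\rangle\ge0$.

**The Frank–Wolfe inequality.** We first prove

$$I+\Psi^*(\beta)\le\Psi(\bar q)+O(\varepsilon).\tag{11}$$

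Let $z_j^-$ and $z_j^+$ be the values of $(N+M)/(jm)$ at the start and end of pass $j$. Their $\ell_1$ norms are at most $2H$, because $m\ge dM$.

Within a pass, each price $\psi'(z_{t,i})$ falls by at most $\eta$ in total. Concavity therefore gives

$$\sum_{t\in\text{pass }j}\langle\phi_t^\circ,\psi'(z_t)\rangle\le jm\big(\Psi(z_j^+)-\Psi(z_j^-)\big)+d\eta.$$

For $j\ge2$ we have $z_{j-1}^+=\frac j{j-1}z_j^-$, so Lemma B.2(c) gives

$$m\Gamma(z_j^-)\le jm\Psi(z_j^-)-(j-1)m\Psi(z_{j-1}^+).$$

This also holds for $j=1$, with the last term equal to zero. Adding the two inequalities and telescoping,

$$nI+m\sum_j\Gamma(z_j^-)\le n\Psi(z_J^+)+Jd\eta.$$

For $t$ in pass $j<J$, Lemma B.2(b,c) gives $\Gamma(z_t)\le\Gamma(z_j^+)\le\Gamma(z_{j+1}^-)+3/j$. In the last pass, $\Gamma(z_t)\le3+\log H$. By convexity of $\Psi^*$,

$$n\Psi^*(\beta)\le\sum_t\Gamma(z_t)\le m\sum_j\Gamma(z_j^-)+O(m\iota).$$

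Since $m\iota=\alpha n$, we obtain $I+\Psi^*(\beta)\le\Psi(z_J^+)+O(\varepsilon)$.

Lemma B.1 gives $N\le(1+\alpha)n\bar q+M$, so $z_J^+\le(1+\alpha)\bar q+2M/n$. Subadditivity of $\psi$ and Lemma B.2 give

$$\Psi(z_J^+)\le\Psi(\bar q)+2\alpha+2\sqrt{2dM/n}.$$

By (7), $\sqrt{dM/n}\le\eta dM/n$. This proves (11).

**Part (a).** At most $dM$ episodes meet a pair whose current count is below $M$, because each such episode increments such a count. Hence $\sum_t\langle\phi_t,x_t\rangle\le nI+\Lambda dM$. Also $\frac1n\sum_tx_t\ge\beta+13\eta\mathbb 1_{\mathcal U}$.

Sum Lemma C.1 over the passes and apply (11), which also implies $\kappa I=O(\varepsilon)$. The result is

$$\langle u,\beta\rangle+13\eta u(\mathcal U)+\Psi^*(\beta)\le\langle u,\ell\rangle+\Psi(\bar q)-(1-O(\kappa))\langle\bar q,\ell\rangle+O(\varepsilon).$$

The left side is nonnegative, so $\langle\bar q,\ell\rangle\le2\langle u,\ell\rangle+O(\iota+\varepsilon)$. Since $\kappa=\alpha/\iota$ and $\iota$ is large, the term $O(\kappa)\langle\bar q,\ell\rangle$ is at most $\alpha\langle u,\ell\rangle+O(\varepsilon)$. This proves (a).

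**Part (b).** The first claim follows from (11). In at least half of the episodes, $z_t\le2(N+M)/n$, where $N$ is the final count. Lemma B.2(a) gives

$$\beta\ge\tfrac12\psi'\big(2(N+M)/n\big)\ge\psi'\big(8(N+M)/n\big).$$

Thus $y\le8(N+M)/n$, which proves the bound outside $\mathcal U$. It also gives $\|y\|_1\le16H$, and hence $\langle y,\beta\rangle=T(y)\le5$.

**Part (c).** Let $\chi_i=\sum_t\mathbb E_t\phi_{t,i}^\circ$, conditioning on the history before each episode. Let $\chi_i^+$ be the same sum restricted to episodes that start with $N_i\ge M$. Then $\chi\le n\bar q$, and $\chi^+=0$ on $\mathcal U$. By the counting rule,

$$\chi_s=n\mu(s)\ \text{ in layer }1,\qquad\chi_{s'}=\sum_i\chi_i^+P_i(s')\ \text{ in later layers}.\tag{12}$$

Write $v=e^{\pm\theta}v'$ to mean $e^{-\theta}v'\le v\le e^\theta v'$. Lemma B.1 with $\theta=1/(10H)$, together with $M\ge100H^2\iota$, gives three facts:

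- If a pair or state has count $N\ge M$, then $N=e^{\pm1/(4H)}\chi$ for that pair or state.
- If $N_s<M$, then $\chi_s\le2M$.
- For every pair, $\chi_i-\chi_i^+\le2M$, since at most $M$ increments occur below the threshold.

Consequently, $\pi(a|s)\chi_s=e^{\pm1/(2H)}\chi_i$ for $i\notin\mathcal U$, and $\pi(a|s)\chi_s\le2M$ for $i\in\mathcal U$.

Consider an auxiliary process that follows $\pi$. After a pair $i\notin\mathcal U$ it continues with probability $\chi_i^+/\chi_i$ and is otherwise killed. After a pair in $\mathcal U$ it is always killed. Let $p^\circ\le p$ be its occupancy vector.

Induction using (12) gives $np_s^\circ=e^{\pm(h-1)/(2H)}\chi_s$ in layer $h$. Hence $np_i^\circ=e^{\pm1/2}\chi_i$ outside $\mathcal U$. It follows that $np_i\ge e^{-3/4}N_i\ge N_i/3$ there.

The probability of being killed at any given pair is at most $2e^{1/2}M/n$. The total killing probability $\tau$ is thus at most $4dM/n$, and $p(\mathcal U)\le H\tau\le4$.

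Finally, $\Delta(q)=\langle q,\nabla V^*-r\rangle$, and $\nabla V^*-r\in[0,1]^d$. The pairs outside $\mathcal U$ visited by the auxiliary process contribute at most $e^{1/2}\Delta(\bar q)$ to $\Delta(p)$. Those in $\mathcal U$ contribute at most $\tau$. The steps after killing contribute at most $\tau$, since $V^*-V^\pi\le1$. This proves (c). ∎

### D.2. Proof of Lemma 5.2

For the analysis, extend steps 2 and 3 to independent infinite sequences of episodes, and define $\hat r,\hat P,\hat V$ from these sequences. Each $i\notin\mathcal U$ has at least $2N_i\ge2M$ expected visits in $6n$ episodes. By a Chernoff bound, the extension is used only on a negligible event.

The samples defining the different $\hat P_i$ are independent draws from their respective laws $P_i$. They are also independent of $w$ and $\hat r$.

**Part (a).** Condition on $w$. Let $\rho=r-w$, and let $U\in[-1,1]$ be the value function of $\pi$ for the reward $\rho$. Since $\pi$ is Markov, the law of the trajectory before $s$, given $(s,a)$, does not depend on $a$. Thus

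$$\mathbb E[Z\mid s,a]-\mathbb E[Z\mid s]=\rho_i-(\nabla U)_i.$$

So $\hat r_i$ has conditional mean $r_i'$, where $r'=r-\nabla U$. Define

$$g=\nabla(\hat V+U)-r,\qquad c=\langle\mu,V^*-\hat V-U\rangle,$$

$$\xi_i=(r_i'-\hat r_i)+(P_i-\hat P_i)\hat V\quad(i\notin\mathcal U).$$

The stated ranges follow from $|Z|,|U|\le1$ and $\hat V\in[-1,2]$. Part (a) follows from (1).

**Part (b).** By construction, $g_i+\xi_i=\hat V(s)-\hat r_i-\hat P_i\hat V$ outside $\mathcal U$. For $i$ in layer $h$, the values of $\hat V$ on layer $h+1$ are independent of $\hat P_i$. Hoeffding's inequality for the three sample means gives, outside a negligible event,

$$|\xi_i|\le(2+2+3)\sqrt{\iota/(2N_i)}\le e_i.$$

On this event, $\hat V\le V^*-U$ by backward induction. Indeed, $V^*-U\in[-1,2]$, and

$$\hat r_i+\hat P_i\hat V-e_i\le r_i'+P_i(V^*-U)\le V^*(s)-U(s).$$

Hence $c\ge0$. The same inequality shows that the upper clipping is inactive, so $\hat g_i\ge-e_i$.

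**Part (c).** Both summands of $\xi_i$ have mean zero. Moreover,

$$N_i\mathbb E\xi_i^2\le4\mathbb E[Z^2\mid s,a]+4\mathbb E[Z^2\mid s]+2\mathbb E\,\mathrm{Var}_{P_i}(\hat V)=O(1).$$

Multiplying by $p_i$ and summing,

$$\sum_ip_iN_i\mathbb E\xi_i^2\le8H\,\mathbb EZ^2+2\,\mathbb E\sum_ip_i\mathrm{Var}_{P_i}(\hat V).\tag{13}$$

For the first term, put $\rho_t=r-w_t$. The projection is nonexpansive and $\|\phi_t\|_2^2=H$, so

$$\mathbb E\|\rho_{t+1}\|_2^2\le\mathbb E\|\rho_t\|_2^2-\frac1H\mathbb E\langle\phi_t,\rho_t\rangle^2+\frac{\sigma^2}{H^3}.$$

Sum over $t$, use $\|\rho_1\|_2^2\le d/H^2$, and apply Jensen's inequality. For a fresh trajectory this gives $\mathbb E\langle\phi,\rho\rangle^2\le d/(nH)+\sigma^2/H^2\le\nu/H$. Therefore $H\,\mathbb EZ^2\le2\nu$.

For the second term, use $\mathrm{Var}(\hat V)\le2\mathrm{Var}(U)+2\mathrm{Var}(\hat V+U)$. The law of total variance gives

$$\sum_ip_i\mathrm{Var}_{P_i}(U)\le\mathrm{Var}_\pi\langle\phi,\rho\rangle\le1.$$

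Also $\nabla(\hat V+U)\ge g$. On the event in (b), $g_i\ge-2e_i\ge-1/H$ outside $\mathcal U$. Thus $\langle p,g_-\rangle\le1+6p(\mathcal U)\le25$, and Lemma B.3 bounds $\sum_ip_i\mathrm{Var}_{P_i}(\hat V+U)$ by a constant. The negligible complement adds at most $1$ to its expectation. So (13) is $O(\nu)$. ∎

### D.3. Proof of Lemma 5.3

Omit the index $b$, and write $\ell=\ell_{b+1}$ and $q=\bar q_{b+1}$. Work on the events of Lemmas 5.1 and 5.2.

For $i\notin\mathcal U$, Lemmas 5.1(b) and B.2(a) give $\beta_i\ge\sqrt{n/(16HdN_i)}$. Hence

$$\eta e_i/\beta_i\le20\sqrt{\alpha H\iota}\le1/8.$$

The truncation at zero in Algorithm 1 is therefore inactive. With $\zeta=\eta\xi-3\alpha\beta$, we have $|\zeta|\le\beta/2$ and

$$\ell=\beta+\zeta+\eta g+\eta(6-g)\mathbb 1_{\mathcal U},\qquad0\le6-g\le12.$$

**The learner's terms.** Lemmas B.2(d) and 5.2(a), together with $\langle y,\beta\rangle\le5$, give

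$$\begin{aligned}\Psi(q)-\langle q,\ell\rangle&\le\Psi^*(\beta+\zeta)-\eta\Delta_{b+1}+\eta c\\&\le\Phi_b-\eta\langle y,\xi\rangle+16\eta^2\sum_i\frac{y_i\xi_i^2}{\beta_i}+O(\alpha)-\eta\Delta_{b+1}+\eta c.\end{aligned}\tag{14}$$

**The comparator's terms.** We have

$$\langle u,\ell\rangle\le(1-3\alpha)\langle u,\beta\rangle+\eta\langle u,\xi\rangle+\eta\Delta(u)-\eta c+12\eta u(\mathcal U).$$

Since $c\ge0$, this is at most $2\langle u,\beta\rangle+\eta\Delta(u)+12\eta u(\mathcal U)$. Add $\alpha$ times the second bound to the first, and use $12(1+\alpha)\le13(1-\alpha)$:

$$(1+\alpha)\langle u,\ell\rangle\le(1-\alpha)\Pi_b+\eta\langle u,\xi\rangle+2\eta\Delta(u)-\eta c.\tag{15}$$

Insert (14) and (15) into Lemma 5.1(a) for batch $b+1$. The terms $\eta c$ cancel, and the claimed inequality holds with

$$X_b=\eta\langle u-y,\xi\rangle+16\eta^2\sum_iy_i\xi_i^2/\beta_i.$$

Set $X_b=0$ if the conclusions of Lemma 5.1 fail in batch $b$.

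**The expectation.** Condition on the history before `Estimate`. Then $u$ and $y$ are fixed, so the linear term has mean zero. For $i\notin\mathcal U$, Lemmas B.2(a) and 5.1(b,c) give

$$y_i/\beta_i\le y_i(1+dy_i)\le\frac{16N_i}n(1+48dp_i).$$

By Lemma 5.2(c), $\mathbb EX_b=O(\eta^2\nu d/n)=O(\alpha)$. ∎

### D.4. The High-Probability Bound in Theorem 5.4

Let $L=\lceil2\log(2/\delta)\rceil$ and $K'=\lceil K/L\rceil$. Let $G=C(\sqrt{\nu dK'}+dH^7\iota^{14})\ge\sqrt{K'}$ bound the normalized expected regret of Algorithm 1 over $K'$ episodes, where $C$ is an absolute constant.

Run $2L$ independent copies of Algorithm 1, each with budget $K'$. In each round, every active copy plays one episode. After the round, retire a copy if at least $L$ copies from that round have cumulative normalized feedback exceeding its own by more than $28G$. Stop after $K$ episodes in total. If the copies run out earlier, play arbitrarily.

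For the analysis, generate the complete run of each copy in advance. The *deficit* of a copy after $t$ episodes is $t\langle q^*,r\rangle-\sum_{k\le t}Y_k$. It equals the copy's normalized regret plus a martingale whose increments have variance at most $1/4$.

Call a copy *good* if its deficit stays in $[-4G,24G]$. Markov's and Kolmogorov's inequalities show that this has probability at least $1-\frac1{20}-\frac1{64}>0.9$. By Hoeffding's inequality, more than $L$ copies are good except with probability $e^{-0.64L}\le\delta/2$.

Suppose this holds. No good copy is retired, because fewer than $L$ copies are bad. So the copies supply all $K$ episodes. Any copy whose deficit exceeds $52G$ is retired at once, so the total deficit is at most $2L(52G+1)$.

By Azuma's inequality, the total normalized regret exceeds the total deficit by at most $\sqrt{K\log(2/\delta)}$, except with probability $\delta/2$. The normalized regret is therefore $O(\sqrt{\nu dKL}+LdH^7\iota^{14})$. ∎

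### D.5. Proof of Theorem 5.5

Rewards in this proof are not normalized.

**Part (a).** We use the construction of Domingues et al. (2021) and a change of measure in the style of Mannor and Tsitsiklis (2004).

The states are a waiting state, a binary tree of depth $\lfloor\log_2S\rfloor-2$, and absorbing good and bad states. Put $H'=\lfloor H/3\rfloor$. The learner must leave the waiting state in one of the first $H'$ steps, and then moves deterministically to a leaf of its choice. Its action at the leaf leads to the good or the bad state. The good state pays $1$ in each of the last $H'$ steps, and all other rewards are zero.

Each triple of time, leaf and action has its own success probability. The problem is thus a Bernoulli bandit with $m=\Theta(SAH)$ arms and payoffs scaled by $H'$.

Let $\epsilon=c_1\sqrt{m\log(1/\delta)/K}\le1/8$ for a small constant $c_1$. In instance $0$, arm $1$ has mean $1/2+\epsilon$ and the others have mean $1/2$. Some arm $j\ne1$ has at most $K/(m-1)$ expected pulls. Instance $j$ raises its mean to $1/2+2\epsilon$.

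Let $\mathcal E$ be the event that the probabilities assigned to arm $1$ sum to at least $K/2$ and that arm $j$ is pulled at most $4K/(m-1)$ times. Suppose that in both instances the regret is below $H'\epsilon K/2$ with probability at least $1-\delta$. Then $\Pr_0(\mathcal E)\ge3/4-\delta\ge1/2$ and $\Pr_j(\mathcal E)\le\delta$.

The event $\mathcal E$ depends on arm $j$ only through its first $\lfloor4K/(m-1)\rfloor$ samples. Data processing for relative entropy gives

$$\tfrac12\log\frac1{4\delta}\le O(K\epsilon^2/m)=O\big(c_1^2\log(1/\delta)\big).$$

This is false for small $c_1$, which proves (a).

**Part (b).** Part (a) with $\delta=1/8$ gives $\Omega(\sqrt{SAH^3K})$. It remains to prove $\Omega(\sigma H\sqrt{SAK})$ for $\sigma>0$. Lancewicki and Mansour (2025) proved the corresponding $H^2\sqrt{SAK}$ bound for adversarial losses.

Let the initial law and all transitions be uniform. Each of the $SH$ states has one special action, chosen independently and uniformly. Its mean reward is $1/2+\epsilon$, where $\epsilon=c_2\sigma\sqrt{SA/K}\le1/4$. All other means are $1/2$. With $k=\lceil H^2/\sigma^2\rceil$, let

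$$Y=\frac Hk\,\mathrm{Binomial}\big(k,\langle\phi,R\rangle/H\big).$$

This has the required mean and variance. Changing one visited reward by $\epsilon$ changes the law of $Y$ by $O(\epsilon^2/\sigma^2)$ in relative entropy.

Fix a state $s$ and the special actions elsewhere. Let $\mathbb E_a$ refer to special action $a$ at $s$, and let $\mathbb E_0$ refer to having none there. Let $N_{s,a}$ count all visits to $(s,a)$. In every instance $N_s\sim\mathrm{Binomial}(K,1/S)$, so $\mathbb E(N_s-2K/S)_+\le\mathrm{Var}(N_s)/(4K/S)\le1/4$. Truncating at $2K/S$ and applying Pinsker's inequality gives

$$\mathbb E_aN_{s,a}\le\mathbb E_0N_{s,a}+\frac14+\frac{2K}S\cdot O\Big(\frac\epsilon\sigma\sqrt{\mathbb E_0N_{s,a}}\Big).$$

The average of the right side over $a$ is at most $(K/S)(\frac12+\frac14+O(c_2))$, which is at most $7K/(8S)$ for small $c_2$. Each state therefore contributes at least $\epsilon K/(8S)$ to the average regret. Summing over the $SH$ states gives $\epsilon HK/8=\Omega(\sigma H\sqrt{SAK})$. ∎
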